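# The Order of the Over-Relaxation Limit of the Newton-Based SOR Method for Generalized Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Newton-based accelerated over-relaxation (NAOR) method for $Ax-B|x|=b$ is known to converge for arbitrarily large $\alpha$, provided that a shift matrix keeps the effective relaxation parameters at most one. We study how large the effective parameters themselves can be. Let $A$ have order $n$ and positive diagonal, let the associated Jacobi majorant have spectral radius below $q<1$, and let $0\le\beta\le\alpha$, which includes the Newton-based SOR (NSOR) method. If all effective parameters exceed $2+Cq^{1+1/n}/(1-q)$, where $C$ is an absolute constant, then every such equation has a divergent iteration sequence. Conversely, we construct equations, with particular right-hand sides, on which NSOR converges from every initial vector beyond Kahan's bound of two. Their excess over two matches the upper bound up to a factor polynomial in $\min\{n,\ln(4/q)\}$. Hence the exponent $1+1/n$ is sharp in every dimension. For $n\ne2$, the examples persist under small perturbations of $A$, $B$ and $b$.

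**Keywords:** Newton-based AOR; generalized absolute value equation; Kahan's theorem; over-relaxation; global convergence

## 1. Introduction

This paper concerns the generalized absolute value equation (GAVE)

$$Ax-B|x|=b, \tag{1}$$

with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value being taken entry by entry. The equation goes back to Rohn [1]; its applications and solution methods are surveyed in [2]. Zhou, Wu and Li [3] adapted the AOR method of Hadjidimos [4] to (1) in the following way.

**Method 1** (The NAOR method [3]). Write $A=D_A-L-U$, with $D_A$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular. Choose $\alpha>0$, $\beta\in\mathbb R$ and a positive diagonal matrix $\Omega$. Starting from $x^{(0)}\in\mathbb R^n$, compute $x^{(k+1)}=\Phi(x^{(k)})$, where

$$\Phi(x)=x-P^{-1}(Ax-B|x|-b),\qquad P=\Omega+\frac1\alpha(D_A-\beta L). \tag{2}$$

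The choice $\beta=\alpha$ is the NSOR method. Throughout, we assume that

$$a_{ii}>0\ \text{ for all } i,\qquad \rho:=\rho\big(D_A^{-1}(|L|+|U|+|B|)\big)<1. \tag{3}$$

In particular, $A$ is an $H_+$-matrix.

Under (3), Theorem 4.5 of [3] requires $\alpha<2/(1+\rho)$. Chen, Peng and Yu [5] observed good performance with $\alpha>2$. They proved convergence for every $\alpha>0$, provided that $\Omega\ge(1-1/\alpha)D_A$ and $0\le\beta<(1+\rho)\alpha/(2\rho)$. Li and Chen [6] later gave further sufficient conditions in terms of norms.

The map $\Phi$ depends on the parameters only through

$$\theta=\frac\beta\alpha,\qquad \omega_i=\Big(\frac1\alpha+\frac{\Omega_{ii}}{a_{ii}}\Big)^{-1},\quad i=1,\dots,n.$$

We call the $\omega_i$ the *effective relaxation parameters*. The condition on $\Omega$ in [5] says exactly that all $\omega_i\le1$. It is therefore consistent with Kahan's theorem [7], by which linear SOR cannot converge for $\omega\ge2$. Parameter restrictions for linear AOR are studied in [8,9]. Two questions arise:

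(i) How far can the condition on $\Omega$ be weakened, even for the most favorable equation?

(ii) Can the term $B|x|$ make NSOR converge from every initial vector when all $\omega_i>2$?

For $0<q<1$, let $\omega^*(n,q)$ be the supremum of $\min_i\omega_i$ over all GAVEs of order $n$ satisfying (3) with $\rho<q$, and all parameters with $0\le\beta\le\alpha$, for which Method 1 converges from every initial vector. Our main result, Theorem 4, states that

$$\frac{c}{\Lambda^{84}}\cdot\frac{q^{1+1/n}}{1-q}\ \le\ \omega^*(n,q)-2\ \le\ 7200\,\frac{q^{1+1/n}}{1-q},\qquad \Lambda=\min\{n,\ln(4/q)\}, \tag{4}$$

with an absolute constant $c>0$. The lower bound is obtained with NSOR. To our knowledge, neither a divergence theorem of this kind nor globally convergent NSOR examples beyond two have been given before.

Section 2 collects notation and known lemmas. Section 3 proves the necessary conditions, Section 4 constructs the matching examples, and Section 5 lists what remains open.

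## 2. Preliminaries

We write $\rho(X)$ for the spectral radius of $X$ and $e_j$ for the $j$-th unit vector. Put

$$T=I-P^{-1}A,\qquad \bar\omega=(\omega_1\cdots\omega_n)^{1/n}.$$

Any $\theta$ and any positive $\omega_1,\dots,\omega_n$ can be realized in Method 1 by taking $\alpha>\max_i\omega_i$.

The method is *uniformly convergent* if it converges uniformly on bounded sets of initial vectors. It is *robustly convergent* if, with $\alpha,\beta,\Omega$ fixed, it is uniformly convergent for all data in a neighborhood of $(A,B,b)$.

Let $\rho<q<1$. Dividing the rows by $a_{ii}$ and applying a positive diagonal similarity only rescales the iterates, and it preserves $\rho$, $\theta$ and the $\omega_i$. Use the similarity given by the positive vector $\big(qI-D_A^{-1}(|L|+|U|+|B|)\big)^{-1}(1,\dots,1)^T$. In Section 3 we may then assume that

$$D_A=I,\qquad \big\||L|+|U|+|B|\big\|_\infty\le q,\qquad P=\operatorname{diag}(w_i)-\theta L,\quad w_i=1/\omega_i. \tag{5}$$

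By the contraction principle, (1) has a unique solution $x^*$ for every $b$. Moreover, $\|A^{-1}B\|_\infty\le q$, because $d=(L+U)d+Bv$ implies $\|d\|_\infty\le q\max\{\|d\|_\infty,\|v\|_\infty\}$.

**Lemma 1** ([10]). *If $X\in\mathbb C^{n\times n}$ satisfies $|x_{ii}|-\sum_{j\ne i}|x_{ij}|\ge\delta>0$ for all $i$, then $\|X^{-1}\|_\infty\le1/\delta$.*

**Lemma 2** ([11,12]).

*(i) On an interval of length $\ell$, a monic polynomial of degree $n$ has maximum modulus at least $2(\ell/4)^n$.*

*(ii) For $n\ge2$ and $\nu_j=\cos\frac{(j-1)\pi}{n-1}$, $j=1,\dots,n$, the numbers $\prod_{i\ne j}|\nu_j-\nu_i|^{-1}$ are proportional to $\frac12,1,\dots,1,\frac12$.*

**Lemma 3** ([13,14]). *Let $\lambda_1,\dots,\lambda_n$ be distinct real numbers, and let $p_1,\dots,p_n$ be positive with sum one. There is a unique real symmetric tridiagonal matrix with positive subdiagonal whose eigenvalues are the $\lambda_j$ and whose unit eigenvectors $u_j$ satisfy $(u_j)_1^2=p_j$. The product $(u_j)_1(u_j)_n\prod_{i\ne j}(\lambda_j-\lambda_i)$ does not depend on $j$.*

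## 3. Limits on the Relaxation Parameters

We first record what Kahan's determinant argument gives for the GAVE.

**Theorem 1.** *Assume (3), and let $\beta$ be any real number.*

*(i) If the NAOR method is robustly convergent for some $b$, then $\bar\omega<2/(1-\rho)$.*

*(ii) If it is uniformly convergent for every $b$, then $\bar\omega<2/\sqrt{1-\rho^2}$. If also $\beta=\alpha$, then $\prod_i|\omega_i-1|<1$.*

**Proof.** Assume (5). The eigenvalues $\xi_j$ of $L+U$ satisfy $|\xi_j|\le\rho$ and $\sum_j\xi_j=0$. We have $|1-\xi_j|\ge1-\operatorname{Re}\xi_j$, and $\ln(1-t)$ lies above its chord on $[-\rho,\rho]$. Summing over $j$ gives

$$|\det A|\ge(1-\rho^2)^{n/2}. \tag{6}$$

Suppose that $x^*$ has no zero entry, and let $E=\operatorname{diag}(\operatorname{sign}x^*)$. Near $x^*$, the map $\Phi$ is affine with matrix $T_E=I-P^{-1}(A-BE)$. Under uniform convergence, sequences that start close enough to $x^*$ stay in this affine region and converge. Hence $\rho(T_E)<1$, and so

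$$\bar\omega^n|\det(A-BE)|=|\det(I-T_E)|<2^n,\qquad |\det T_E|<1. \tag{7}$$

For (i), perturb $b$ so that $x^*$ has no zero entry, and use $|\det(A-BE)|\ge(1-\rho)^n$.

For (ii), every sign matrix $E$ occurs for some $b$. Both $\det(A-BE)$ and $\det T_E$ are affine in each diagonal entry of $E$. Their averages over $E$ are therefore $\det A$ and $\det T$. Now apply (6), (7) and, when $\beta=\alpha$, the identity $\det T=\prod_i(1-\omega_i)$. □

For a single right-hand side, this argument leaves room for an excess of order $\rho$ over two. The next theorem shows that much less is available when $n$ is fixed and $\rho$ is small.

**Theorem 2.** *Assume (3) with $\rho<q<1$, and let $0\le\beta\le\alpha$. If*

$$\omega:=\min_i\omega_i>2+\frac{\min\{2q,\ 7200\,q^{1+1/n}\}}{1-q}, \tag{8}$$

*then for every $b$ there is an initial vector such that $\limsup_{k\to\infty}\|x^{(k)}\|^{1/k}>1$.*

**Proof.** Assume (5), and write $\|\cdot\|$ for $\|\cdot\|_\infty$. There are two cases.

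**Case 1:** $\omega>2/(1-q)$.

The errors $y=x-x^*$ and $y'=\Phi(x)-x^*$ satisfy

$$w_iy_i'+(1-w_i)y_i=\big(\theta Ly'+(1-\theta)Ly+Uy+B(|x|-|x^*|)\big)_i .$$

Choosing $i$ with $|y_i|=\|y\|$ gives $(1-w_i)\|y\|\le(w_i+q)\max\{\|y\|,\|y'\|\}$. Since

$$\frac{1-w_i}{w_i+q}\ge\frac{\omega-1}{1+q\omega}>1,$$

every nonzero error grows geometrically.

**Case 2:** $\omega\le2/(1-q)$.

Put $\ell=3600\,q^{1+1/n}$. Then (8) forces $\ell<q$, hence $q<3600^{-n}$, and also $\omega>2+2\ell/(1-q)$. From $|\det(I-T)|=\bar\omega^n|\det A|$ and (6),

$$1+\rho(T)\ge\omega(1-q^2)>2-2q^2+2\ell\ge2+\ell .$$

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $T$, with $|\lambda_1|>1+\ell$. Let $s_j$ be the point of $[1,1+\ell]$ nearest to $|\lambda_j|$. By Lemma 2(i) and continuity, some $r\in(1,1+\ell)$ satisfies

$$\prod_j|r-s_j|\ge(\ell/4)^n. \tag{9}$$

For $|\lambda|=r$ we have $|\lambda-\lambda_j|\ge|r-s_j|>0$.

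First, we bound the resolvent

$$R(\lambda)=(\lambda I-T)^{-1}=\big((\lambda-1)P+A\big)^{-1}P.$$

Let $1\le|\lambda|\le1+q$. The off-diagonal part of $(\lambda-1)P+A$ is $-(1-\theta+\theta\lambda)L-U$, which has norm at most $2q$. Its diagonal entries are $1-w_i+w_i\lambda$, where $0<w_i<1/2$. The point of a chord of the unit circle nearest to the origin is its midpoint. Applying this to the chord from $1$ to $\lambda/|\lambda|$ gives

$$|1-w_i+w_i\lambda|\ge\tfrac12|\lambda+1|-q.$$

Since $\|P\|\le1$, Lemma 1 yields

$$\|R(\lambda)\|\le\frac4{|\lambda+1|}\qquad\text{if } 1\le|\lambda|\le1+q \text{ and } |\lambda+1|\ge12q. \tag{10}$$

Now let $|\lambda|=r$ and $|\lambda+1|<12q$. Choose $\zeta$ with $|\zeta|=1$ and $|\zeta+1|=12q$, and set

$$X=(\lambda I-T)R(\zeta)=I+(\lambda-\zeta)R(\zeta).$$

We have $|\lambda-\zeta|\le24q$ and $\|R(\zeta)\|\le1/(3q)$, so $\|X\|\le9$. By (9) and the monotonicity of $t/(t+24q)$,

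$$|\det X|=\prod_j\frac{|\lambda-\lambda_j|}{|\zeta-\lambda_j|}\ge\prod_j\frac{|r-s_j|}{|r-s_j|+24q}\ge\Big(\frac{\ell}{100q}\Big)^n=36^nq .$$

Each cofactor of $X$ has modulus at most $9^{n-1}$. Hence $R(\lambda)=R(\zeta)X^{-1}$ has norm at most $n4^{-n}/(27q^2)$. Combining this with (10) and $(T+I)R(\lambda)=(\lambda+1)R(\lambda)-I$, we obtain

$$G_0:=\max_{|\lambda|=r}\|R(\lambda)\|\le\frac1{3q}+\frac{n4^{-n}}{27q^2},\qquad G_1:=\max_{|\lambda|=r}\|(T+I)R(\lambda)\|\le5+\frac{12n4^{-n}}{27q}.$$

Therefore

$$n(qG_1+4q^2G_0)\le7nq+n^24^{-n}\le\tfrac12. \tag{11}$$

Second, we use the fact that $|x|$ is even. Put $z^{(k)}=x^{(k)}-A^{-1}(B|x^{(k)}|+b)$. Then $x^{(k+1)}-x^{(k)}=(T-I)z^{(k)}$, so

$$z^{(k+1)}=Tz^{(k)}+f^{(k)},\qquad f^{(k)}=A^{-1}B\big(|x^{(k)}|-|x^{(k+1)}|\big). \tag{12}$$

We have $\|f^{(k)}\|\le q\|x^{(k+1)}+x^{(k)}\|$. Also,

$$x^{(k+1)}+x^{(k)}=(T+I)z^{(k)}+2(x^{(k)}-z^{(k)}),\qquad \|x^{(k)}-z^{(k)}\|\le2q\|z^{(k)}\|+2\|A^{-1}b\|.$$

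It follows that

$$\|f^{(k)}\|\le q\|(T+I)z^{(k)}\|+4q^2\|z^{(k)}\|+4q\|A^{-1}b\|,\qquad k\ge0. \tag{13}$$

Finally, take $v$ with $Tv=\lambda_1v$ and $\operatorname{Re}v\ne0$. For $t>0$, choose $x^{(0)}$ so that $z^{(0)}=t\operatorname{Re}v$; this amounts to solving (1) with right-hand side $b+Az^{(0)}$. For $k<0$, set $z^{(k)}=t\operatorname{Re}(\lambda_1^kv)$ and $f^{(k)}=0$. The recurrence in (12) then holds for all integers $k$.

Suppose that $\limsup_{k\to\infty}\|x^{(k)}\|^{1/k}\le1$. Then $r^{-k}z^{(k)}$ and $r^{-k}f^{(k)}$ decay geometrically in both directions, and

$$\sum_kz^{(k)}\lambda^{-k}=R(\lambda)\sum_kf^{(k)}\lambda^{-k}\qquad\text{for }|\lambda|=r .$$

Write $[z]=\big(\sum_kr^{-2k}\|z^{(k)}\|_2^2\big)^{1/2}$. Parseval's identity gives

$$[z]\le\sqrt n\,G_0[f],\qquad [(T+I)z]\le\sqrt n\,G_1[f].$$

By (13), (11) and $r>1$, we get $[f]\le\frac12[f]+C_0$, where $C_0$ is finite and independent of $t$. Thus

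$$t\|\operatorname{Re}v\|_2\le[z]\le2\sqrt n\,G_0C_0,$$

which fails for large $t$. □

**Remark 1.** The two theorems relate to earlier work as follows.

(i) The conditions in [3,5,6] do not involve $b$. By Theorem 1(ii), no condition of that kind can give uniform convergence of NSOR when $\Omega\le(1/2-1/\alpha)D_A$. Theorem 2 also limits conditions that involve $b$.

(ii) The bound $2/\sqrt{1-\rho^2}$ is sharp for the optimal linear AOR method; compare [4]. Take $B=0$, $A=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}$, $\omega_1=\omega_2=\omega$ and $\theta\omega=2/(1+\sqrt{1-\rho^2})$. Then $T$ has the double eigenvalue $1-\omega\sqrt{1-\rho^2}$. Linear systems thus allow an excess of order $q^2$ only, as $q\to0$, and the fractional exponent in (4) is a nonlinear effect.

(iii) The use of Chebyshev's bound in (9) comes from spectral variation theory [15]. The last step of the proof is a small-gain argument in the sense of Zames [16].

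## 4. Extremal Examples

In this section $\beta=\alpha$ and $\omega_1=\dots=\omega_n=\omega$. We verify two properties, both of which pass to direct sums:

**(P1)** There are $C>0$ and $\gamma\in(0,1)$ such that $\|\Phi^k(x)-x^*\|\le C\gamma^k\|x-x^*\|$ for all $x$ and $k$.

**(P2)** In some norm, $\Phi$ is a strict contraction on a neighborhood of $x^*$.

**Lemma 4.** *Properties (P1) and (P2) imply robust convergence.*

**Proof.** Use the norm from (P2), and let $\mathcal B$ be a closed ball about $x^*$ on which $\Phi$ contracts. Given $\delta\in(0,1)$, all sufficiently close data have an iteration map $\tilde\Phi$ such that $\tilde\Phi-\Phi$ is $\delta$-Lipschitz and $\|\tilde\Phi(x^*)-x^*\|\le\delta$. For small $\delta$, the map $\tilde\Phi$ contracts $\mathcal B$ into itself.

Fix $k$ with $C\gamma^k\le1/4$. Then, with $C'$ independent of $x$ and $\delta$,

$$\|\tilde\Phi^k(x)-x^*\|\le(\tfrac14+C'\delta)\|x-x^*\|+C'\delta .$$

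For small $\delta$, every bounded set is therefore mapped into $\mathcal B$ after finitely many steps. □

**Example 1.** Let $n=1$ and $0<p<1$. The equation $x-p|x|=1-p$ has $x^*=1$ and $\rho=p$. The slopes of $\Phi$ on the positive and negative half-lines are $s_\pm=1-\omega(1\mp p)$.

For $2\le\omega<2/(1-p^2)$, we have $|s_+|<1$ and $s_+s_-<1$. One step multiplies a positive error by $s_+$, and a negative error by a number in $[s_-,s_+]$. If $s_+\le0$, the signs alternate, and two steps multiply the error by a number in $[0,s_+s_-]$. If $s_+>0$, the sign changes at most once, and all other steps have a factor in $[0,s_+]$. So (P1) and (P2) hold.

For $\omega>2/(1-p^2)$, both slopes are negative and $s_+s_->1$. Large initial values then diverge, whatever the right-hand side. The substitution $x\mapsto-x$ covers $B<0$, and hence $\omega^*(1,q)=2/(1-q^2)$.

To go further, we need a tridiagonal system whose two end components are often active at the same time.

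**Lemma 5.** *Let $n\ge2$, $t_*=4\pi n^5$ and $m=1/(30n^2)$. There is a matrix $S\in\mathbb R^{n\times n}$, with subdiagonal entries in $(0,1]$ and all other entries zero, such that $J=S-S^T$ satisfies*

$$\frac1{t_*}\int_0^{t_*}\big|(e^{tJ}y)_1(e^{tJ}y)_n\big|\,dt\ge m\|y\|_2^2\qquad\text{for all }y\in\mathbb R^n. \tag{14}$$

**Proof.** The points $\nu_j$ of Lemma 2(ii) are symmetric about zero and at least $2/n^2$ apart. We move each of them toward zero by at most $n^{-3}$, to obtain a symmetric set of integer multiples $\lambda_j$ of $1/(2n^5)$ such that

$$\lambda_i+\lambda_k=2\lambda_j\ne0\quad\Longrightarrow\quad i=k=j. \tag{15}$$

To do so, keep the point $0$ if it is present, and choose the pairs $\pm\lambda_j$ one at a time. It suffices to avoid the values $2a-a'$, $(a+a')/2$ and $a/3$, where $a,a'$ have already been chosen. Fewer than $2n^2$ values are forbidden, and at least $2n^2$ are available.

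Take $p_j$ proportional to $\prod_{i\ne j}|\lambda_j-\lambda_i|^{-1}$, with sum one. Each difference has changed by a relative amount at most $1/n$, so each product has changed by a factor between $1/e$ and $e$. Lemma 2(ii) gives $p_j\ge1/(2e^2n)\ge1/(15n)$.

Let $H$ be the matrix from Lemma 3. The data are symmetric about zero, so uniqueness gives $H=-EHE$ for $E=\operatorname{diag}((-1)^j)$. Thus $H=S+S^T$ with $S$ subdiagonal, and the entries of $S$ are at most $\|H\|_2\le1$. The last assertion of Lemma 3, together with normalization, gives $(u_j)_n^2=(u_j)_1^2=p_j$.

The similarity $\operatorname{diag}(\mathrm i^j)$ transforms $H$ into $\mathrm iJ$. Therefore

$$(e^{tJ}y)_1=\sum_ja_je^{-\mathrm i\lambda_jt},\qquad (e^{tJ}y)_n=\sum_ja_j'e^{-\mathrm i\lambda_jt},$$

where $|a_j|=|a'_j|$ and $\sum_j|a_j|^2\ge\|y\|_2^2/(15n)$.

The product of these sums has period $t_*$, so its Fourier coefficients are bounded in modulus by the left side $m_0$ of (14). By (15), $|a_j|^2\le m_0$ whenever $\lambda_j\ne0$. If $\lambda_j=0$, the constant coefficient is $a_ja_j'$ plus $n-1$ terms of modulus at most $m_0$, so $|a_j|^2\le nm_0$. Hence $\sum_j|a_j|^2\le2nm_0$, which proves (14). □

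**Example 2.** Let $n\ge2$, $0<\sigma,\mu\le1/4$ and $\tau=\sigma^{n+1}$. Take $S$ from Lemma 5, write $s=s_{n,n-1}$, and set

$$A=I-\tau(S+S^T).$$

The matrix $B$ has four nonzero entries:

$$b_{n-1,n-1}=\tau,\qquad b_{n-1,n}=-s\tau,\qquad b_{n1}=\mu\sigma,\qquad b_{nn}=\sigma^n .$$

Let $b=Ax^*-B|x^*|$ with $x^*=h(e_{n-1}+\sigma e_n)$, where $h=1$ if $n\ge3$ and $h=0$ if $n=2$. In both cases $x_1^*=0$. Applying $|L|+|U|+|B|$ to the positive vector $(\sigma^{1-j})_{j=1}^n$ shows that

$$\rho\le(2+\sigma+\sigma^2)\sigma^n<4\sigma^n. \tag{16}$$

Near $\omega=2$, two linear SOR steps for this matrix $A$ act as a slow rotation. The entry $b_{n1}$ turns the oscillation of $x_1$ into a positive offset of $x_n$. The entry $b_{nn}$ then acts as dry friction on $x_n$. The next theorem shows that this friction outweighs the growth caused by $\omega>2$.

**Theorem 3.** *There are absolute constants $c_0,c_1\in(0,1/4]$ with the following property. Put $\varepsilon_n=c_0n^{-21}$, and take $\mu=c_1n^{-7}$ and $0<\sigma\le\varepsilon_n$ in Example 2. If*

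$$2\le\omega\le2+\varepsilon_n\sigma^{n+1},$$

*then the NSOR method satisfies (P1). For $n\ge3$, it also satisfies (P2).*

**Proof.** Write $\varepsilon=\varepsilon_n$ and $\|\cdot\|=\|\cdot\|_2$. All constants in $O(\cdot)$ are absolute; in particular, they do not depend on $n$, $h$, $c_0$ or $c_1$. Note that

$$t_*\mu/m=120\pi c_1,\qquad \varepsilon/\mu^3=c_0/c_1^3.$$

We make both ratios sufficiently small by choosing first $c_1$ and then $c_0$. For $n\ge3$, we allow any $h\ge0$ in the proof of (P1).

First, we expand a double step. Since $P=\omega^{-1}I-\tau S$ and $\|S\|\le1$,

$$P^{-1}=2I+O(\tau),\qquad T=-I-2\tau J+O(\varepsilon\tau),\qquad T^2=I+4\tau J+O(\varepsilon\tau).$$

Let $y,y',y''$ be three consecutive errors, and put $\phi(y)=|x^*+y|-|x^*|$. Then $y'=Ty+P^{-1}B\phi(y)$, with $|\phi(y)|\le|y|$ and $\phi_1(y)=|y_1|$. Hence

$$y_i'=-y_i+O(\tau\|y\|)\quad(i<n),\qquad y_n'=-y_n+2\mu\sigma|y_1|+O(\sigma^n\|y\|). \tag{17}$$

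Moreover, since $\|B\|=O(\sigma)$,

$$\begin{aligned}y''&=T^2y+P^{-1}B\big(\phi(y')-\phi(y)\big)+(T+I)P^{-1}B\phi(y)\\&=y+4\tau Jy+2B\big(\phi(y')-\phi(y)\big)+O(\varepsilon\tau\|y\|).\end{aligned}$$

For $g\ge0$, let $\operatorname{sat}_g(t)=\operatorname{sign}(t)\min\{g,|t|\}$, so that $|g-t|-|g+t|=-2\operatorname{sat}_g(t)$. Define

$$g=h+\mu|y_1|,\qquad \eta=y_n-\mu\sigma|y_1|,\qquad u=\operatorname{sat}_h(y_{n-1}),\qquad v=\operatorname{sat}_g(\eta/\sigma).$$

By (17), the entries $1$, $n-1$ and $n$ of $\phi(y')-\phi(y)$ are, respectively,

$$O(\tau\|y\|),\qquad -2u+O(\tau\|y\|),\qquad -2\sigma v+O(\sigma^n\|y\|).$$

For $n=2$ the first two expressions agree, because $u=0$. Since $\sigma^{2n}\le\sigma\tau$, we obtain

$$y''=y+4\tau\big(Jy-(u-s\sigma v)e_{n-1}-ve_n+O(\varepsilon\|y\|)\big). \tag{18}$$

Second, we derive an energy inequality. The vector multiplying $4\tau$ in (18) has norm $O(\|y\|/\sigma)$. Since $\tau/\sigma^2\le\varepsilon$ and $y^TJy=0$,

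$$\|y''\|^2=\|y\|^2-8\tau\big(uy_{n-1}+v(y_n-s\sigma y_{n-1})\big)+O(\varepsilon\tau\|y\|^2).$$

From $\sigma v^2\le v\eta$, we get

$$v(y_n-s\sigma y_{n-1})\ge v\eta-2\sigma|v|\,\|y\|\ge\tfrac12v\eta-2\sigma\|y\|^2 .$$

For $0\le g'\le g$, we have $v\eta\ge g'|\eta|-\sigma g'^2$. Indeed, $|v|\ge g'$ if $|\eta|\ge\sigma g'$, and otherwise the right side is nonpositive. The choice $g'=\mu|y_1|+\min\{h,|y_n|\}\le2\|y\|$ gives $v\eta\ge g'|y_n|-6\sigma\|y\|^2$. Consequently,

$$\|y''\|^2\le\|y\|^2-4\tau\mathcal D(y)+O(\varepsilon\tau\|y\|^2), \tag{19}$$

where

$$\mathcal D(y)=\mu|y_1y_n|+|y_{n-1}|\min\{h,|y_{n-1}|\}+|y_n|\min\{h,|y_n|\}.$$

Third, we follow the iteration over one period of the rotation. Let $y^j=x^{(2j)}-x^*$. Scaling $y^0\neq 0$ and $h$ by a common positive factor, we may assume that $\|y^0\|=1$. Put $K=\lceil t_*/(4\tau)\rceil$, so that $t_*\le4\tau K\le2t_*$, and let $\operatorname{av}$ denote the average over $0\le j<K$. Since $\varepsilon t_*$ is small, (19) gives

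$$\|y^k\|\le2\|y^j\|\quad(0\le j\le k\le K),\qquad \|y^K\|^2\le1-4\tau K\big(\operatorname{av}\mathcal D(y^j)-O(\varepsilon)\big). \tag{20}$$

The matrix $Z=e^{4\tau J}=I+4\tau J+O(\tau^2)$ is orthogonal. Thus any sequence with $z^{j+1}=Zz^j+4\tau d^j$ satisfies

$$\|z^j-Z^jz^0\|\le2t_*\operatorname{av}\|d^j\|\qquad(0\le j\le K). \tag{21}$$

The integrand in (14) has Lipschitz constant $O(\|y\|^2)$. Passing to a Riemann sum, we get for every $z$

$$\operatorname{av}\big|(Z^jz)_1(Z^jz)_n\big|\ge(m-O(\tau))\|z\|^2\ge\tfrac m2\|z\|^2. \tag{22}$$

We claim that

$$\operatorname{av}\mathcal D(y^j)\ge\mu^3/2\qquad\text{or}\qquad\|y^K\|\le1/2. \tag{23}$$

**Case 1:** $h\le\mu$.

Here $|u|\le\mu$ and $|v|\le3\mu$ in each double step. By (18) and (21), $y^j=Z^jy^0+O(t_*\mu)$. Then (22) gives

$$\operatorname{av}\mathcal D(y^j)\ge\mu\big(m/2-O(t_*\mu)\big)\ge\mu m/4\ge\mu^3/2 .$$

**Case 2:** $h>\mu$.

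Put $\Theta=\operatorname{av}\big((y^j_{n-1})^2+(y^j_n)^2\big)$. Since $\|y^j\|\le2$, we have $\operatorname{av}\mathcal D(y^j)\ge\mu\Theta/2$. We may therefore assume that $\Theta<\mu^2$.

Let $z^j=y^j-y_n^je_n$. In (18) we have $|u|\le|y_{n-1}^j|$ and $\sigma|v|\le|y_n^j|+2\sigma$. Deleting the last component of (18), and using that $J$ is tridiagonal, we find

$$z^{j+1}=Zz^j+4\tau d^j,\qquad \|d^j\|=O\big(|y^j_{n-1}|+|y^j_n|+\varepsilon\big).$$

By (21) and the Cauchy–Schwarz inequality, $z^j=Z^jz^0+O(t_*\mu)$. Because $z_n^j=0$, inequality (22) gives

$$\tfrac m2\|z^0\|^2\le\|z^0\|\,O(t_*\mu).$$

So $\|z^j\|=O(t_*\mu/m)=O(c_1)$ for all $j\le K$. Some $j<K$ has $|y_n^j|\le\mu$, and for this $j$,

$$\|y^K\|\le2\|y^j\|=O(c_1)\le1/2 .$$

This proves (23). Together with (20), it gives

$$\|y^K\|^2\le\max\{1/4,\ 1-t_*\mu^3/4\}<1.$$

The bound is independent of $y^0$ and $h$. Since $\Phi$ is Lipschitz, (P1) follows.

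Finally, let $n\ge3$ and $h=1$. Near $x^*$, the entries $x_{n-1}$ and $x_n$ are positive. Since $a_{n-1,n}=b_{n-1,n}$, the first $n-1$ components of the residual are then affine in $\hat x=(x_1,\dots,x_{n-1})^T$ and independent of $x_n$. The same holds for the first $n-1$ components of $\Phi$, because $P$ is lower triangular. By (P1), the matrix of this affine map has spectral radius below one, so it contracts in some norm $\|\cdot\|_*$.

The last component of $\Phi$ is $\kappa x_n$ plus a Lipschitz function of $\hat x$, where $\kappa=1-\omega(1-\sigma^n)\in(-1,1)$. Hence (P2) holds in the norm $\|\hat x\|_*+\delta|x_n|$ for small $\delta>0$. □

We can now prove the main result.

**Theorem 4.** *There is an absolute constant $c>0$ such that (4) holds for all $n\ge1$ and $0<q<1$. The lower bound is achieved by the NSOR method with equal effective parameters and a symmetric tridiagonal $M$-matrix $A$. For $n\ne2$, it is achieved with robust convergence.*

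**Proof.** The upper bound follows from Theorem 2.

For the lower bound, put $\sigma_k=(q/4)^{1/k}$, and call $k\ge2$ *admissible* if $\sigma_k\le\varepsilon_k$. Since $\sigma_k$ increases and $\varepsilon_k$ decreases, the admissible integers form an initial segment of $\{2,3,\dots\}$. They are at most $\ln(4/q)$, because $\varepsilon_k\le1/e$. For admissible $k$, Example 2 of order $k$ with $\sigma=\sigma_k$ has $\rho<q$ by (16). Theorem 3 applies to it whenever

$$2\le\omega\le2+\varepsilon_k\sigma_kq/4. \tag{24}$$

**Case 1:** $n=1$, or $5$ is not admissible.

Take $\omega=2+q^2/(1-q)$, which is less than $2/(1-q^2)$. Use $n$ copies of Example 1, with $p<q$ close to $q$. This suffices, because either $n=1$ or $q$ exceeds the absolute constant $4\varepsilon_5^5$.

In the remaining cases, the largest admissible integer $k_0$ is at least $5$, and $q\le1/2$.

**Case 2:** $2\le n\le k_0$.

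Here $\Lambda=n$, and (24) with $k=n$ allows $\omega-2=c_0n^{-21}(q/4)^{1+1/n}$.

**Case 3:** $n>k_0$.

Here $\Lambda\ge k_0$. Split $n$ into $\lceil n/k_0\rceil$ parts that differ by at most one. Each part $k$ satisfies $\lfloor(k_0+1)/2\rfloor\le k\le k_0$. Thus $k\ge3$ and $3k\ge k_0+1$, which gives

$$\sigma_k\ge\sigma_{k_0+1}^3>\varepsilon_{k_0+1}^3.$$

By (24), the direct sum of the corresponding examples allows

$$\omega-2=\varepsilon_{k_0+1}^4\,q/4\ge c_0^4(2\Lambda)^{-84}q/4 .$$

Each case gives the lower bound in (4). Property (P1) always holds, and (P2) holds when $n\ne2$. Lemma 4 completes the proof. □

**Remark 2.** Theorems 2 and 4 have two immediate consequences.

(i) For fixed $n$, the excess $\omega^*(n,q)-2$ has exact order $q^{1+1/n}/(1-q)$ on the whole interval $0<q<1$.

(ii) If the dimension is unrestricted, then

$$\frac{c\,q}{(1-q)\ln^{84}(4/q)}\le\sup_n\omega^*(n,q)-2\le\frac{2q}{1-q}.$$

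## 5. Concluding Remarks

The theorem of Chen, Peng and Yu admits large $\alpha$ when $\Omega\ge(1-1/\alpha)D_A$. Under the same hypothesis on $A$ and $B$, a theorem giving uniform convergence of NSOR for all right-hand sides cannot reach $\Omega=(1/2-1/\alpha)D_A$. Individual equations can pass this limit and still converge from every initial vector. For $0\le\beta\le\alpha$ and each fixed dimension, we have determined the largest possible excess of the effective parameters over two, up to a constant factor.

The examples mark the limit of convergence and are not a recommendation for choosing parameters. We have not optimized the numbers $7200$ and $84$. Three questions remain open: whether the power of $\Lambda$ in (4) can be removed, whether the order $q^{3/2}$ for $n=2$ can be reached with robust convergence, and what the sharp order is when $\beta>\alpha$.
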